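# Polylogarithmic complexity of an interior point method for linear-quadratic optimal control problems with time-varying analytic coefficients of Fuchsian type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the total work of an adaptive interior point method for convex linear-quadratic optimal control problems with bounded controls, linear state and mixed constraints, and analytic time dependent coefficients. We assume that the differential-algebraic equations obtained by setting slacks and multipliers to zero have only regular singular points. Then, for each fixed feasible problem, a control that is $\epsilon$-optimal and $\epsilon$-feasible in $L_1$ is computed with $O(\log^C(1/\epsilon))$ real arithmetic operations, where $C$ depends on the problem. No constraint qualification and no information on the switching structure is required, so singular arcs and chattering are included.

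The assumption on singular points cannot be omitted. For a problem with polynomial coefficients and an irregular singular point, every $\epsilon$-optimal piecewise polynomial control has $\Omega(\epsilon^{-1/8})$ coefficients.

**Keywords:** optimal control, state constraints, time-varying systems, interior point methods, chattering

**AMS classification:** 90C51, 49N10, 49M37, 65Y20

## 1 Introduction

An interior point method formulated in function space can adapt its mesh while it follows the central path [21]. For linear problems with time dependent coefficients and pure control constraints, WEISER [20] proved that one inexact Newton step reduces the gap parameter by a fixed factor. That analysis does not cover state constraints. As its author points out, it does not bound the total work either, because the steps become more expensive as the mesh is refined.

The present paper addresses both questions for convex linear-quadratic problems with bounded controls and analytic coefficients. The main result (Theorem 5) is that accuracy $\epsilon$, in the objective and in the $L_1$ norm of the constraint violation, costs at most a power of $\log(1/\epsilon)$ operations. This includes all Newton steps and the construction of the mesh. The problem is fixed and feasible, and the exponent depends on it.

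The only structural hypothesis, Assumption F, is that certain linear differential equations derived from the coefficients are Fuchsian. It holds for pure control constraints with linear cost, as in [20]. It also holds for time-varying single input systems with any number of constraints of well-defined orders, provided the cost is linear or strictly convex in the control. Some such hypothesis is necessary (Example 1).

Optimal solutions may have infinitely many junctions [16], even in chaotic patterns [22]. We do not classify these patterns. Instead we show that only polylogarithmically many of the junctions matter at a given accuracy. Otherwise some pieces of the solution would nearly close up and could be repeated periodically, which convexity forbids. Time dependent coefficients are the main difficulty, since a shifted piece no longer solves the equations. We need a monotonicity estimate that survives this perturbation under every scaling of slacks and multipliers.

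Function space barrier methods for state constraints have been analyzed by SCHIELA [17], KRUSE AND ULBRICH [10], MALISANI [12], and AZMI AND DE MARCHI [1]. WACHSMUTH AND WURST [19] combine a short step method for control constraints with $hp$ finite elements. Adaptive $hp$ collocation is well established [4], but the error bounds in [7, 9] are algebraic or presuppose a smooth solution. PULLAN [14] obtains piecewise analytic solutions for separated continuous linear programs with constant matrices. CAPONIGRO, GHEZZI, PICCOLI, AND TRÉLAT [2] derive algebraic rates for approximating chattering controls under assumptions on the switching times.

Several tools are borrowed. Adaptive barrier weights go back in spirit to LEE AND SIDFORD [11]. Bounding scaled projections through a dominant minor is familiar from DIKIN [6]. Averaging periodic trajectories is the classical turnpike argument, and the regularity proofs use standard Caccioppoli and blow-up techniques [8]. The selection of nearly closed pieces rests on a theorem of CHAZELLE AND WELZL [3].

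Section 2 defines the problem class and the algorithm. Section 3 proves the monotonicity estimate. Section 4 treats the corrector, and Section 5 bounds the number of refinements and the total work.

**Notation.** We put $L=\lceil\log_2(1/\epsilon)\rceil$ and assume throughout that $\epsilon$ is sufficiently small. Generic positive constants $C,c$ may depend on the problem but not on $\epsilon$, and $\Pi$ is a generic quantity bounded by $L^C$. For an interval $I$, $t_I$ is its midpoint and $aI$ its concentric dilation. Convolution is written $*$, and $\theta_\tau(t)=\tau^{-1}\theta(t/\tau)$. Inequalities and absolute values of vectors are componentwise. For $z=(s,\eta)\in\mathbb R^{2m}$ let

$$\langle z,z'\rangle=\tfrac12(s^T\eta'+s'^T\eta),\qquad [z]=s^T\eta .$$

A *scaling* is a positive matrix $\Delta=\operatorname{diag}(a_1,\dots,a_m,a_1^{-1},\dots,a_m^{-1})$. Scalings preserve $\langle\cdot,\cdot\rangle$.

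## 2 Weighted interior point method

**Setting.** With $v=(y,u)$, we consider

$$\begin{aligned}&\text{minimize } J(u)=\int_0^1\big(\tfrac12v^THv+g^Tv\big)\,dt\\ &\text{subject to } \dot y=Av+b_0,\quad y(0)=y_0,\quad Ty(1)=r,\quad s:=Gv+b_1\ge0\ \text{ a.e.}\end{aligned}\tag{1}$$

Here $y(t)\in\mathbb R^{n_y}$ and $s(t)\in\mathbb R^m$. The functions $A,G,H,g,b_0,b_1$ are real analytic near $[0,1]$, and $H(t)$ is symmetric positive semidefinite. The rows of $s$ include the box constraints $1\pm u_i$. The terminal condition may be absent. We assume that (1) is feasible and denote its value by $J^*$.

The linear part of the optimality system is

$$\dot y=Av+b_0,\qquad (\dot\lambda,0)+A^T\lambda+Hv+g=G^T\eta,\qquad s=Gv+b_1 .\tag{2}$$

We write $z=(s,\eta)$. Dropping $b_0,b_1,g$ gives the *homogeneous system*, whose solutions satisfy

$$[z]=\tfrac{d}{dt}(\lambda^Ty)+v^THv .\tag{3}$$

**Singular points.** Let $\mathcal D$ be the ring of linear differential operators with coefficients meromorphic near $[0,1]$. An operator of order $d$ is *Fuchsian* if, after division by its leading coefficient, the coefficient of $\partial^l$ has poles of order at most $d-l$ on $[0,1]$. Equivalently, its solutions grow at most polynomially in sectors at the singular points. Products and right factors of Fuchsian operators are Fuchsian [15].

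Append to the homogeneous system the equations $z_k=0$ for $k$ in some index set. Call the result *determined* if, for every component $z_k$, some equation $pz_k=0$ with $0\ne p\in\mathcal D$ is a $\mathcal D$-linear combination of its equations.

**Assumption F.** *For every determined system these operators $p$ can be chosen Fuchsian.*

**Proposition 1.** *Assumption F holds in each of the following cases.*

1. *$H=0$ and the constraints involve only the control.*
2. *The control is scalar, and either $H=0$ or $H_{uu}>0$ on $[0,1]$. For each $s_i$, some derivative along the dynamics (possibly the zeroth) contains $u$, and in the first such derivative the coefficient of $u$ vanishes nowhere.*
3. *$A,G,H$ are constant.*

*Proof.* In case 3, elimination produces constant coefficient equations. In the other cases it suffices to write $z$ as a meromorphic linear function of the solution of a linear ODE system with analytic coefficients.

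In case 1, a determined system has $u=0$, and $\eta$ is a meromorphic linear function of $\lambda$, which solves the free adjoint equation.

In case 2, stationarity in $u$ is one scalar equation, so a determined system leaves at most one multiplier $\eta_j$ unrestricted. If no slack is set to zero, then no multiplier is left, $H_{uu}>0$, and stationarity expresses $u$ analytically through $(y,\lambda)$. If $s_i=0$ is imposed, differentiation gives $u$ as an analytic feedback in $y$. Differentiating stationarity as often as the order of $s_j$ then gives $\eta_j$ analytically in terms of $(y,\lambda)$, since an operator and its adjoint have the same leading coefficient up to sign. $\square$

**Relaxation.** Let $\beta=\epsilon^{-3}$. To each row $s_i$ other than the box rows we add a new control $\sigma_i\in[0,\bar\sigma]$. We drop the terminal condition and minimize

$$J_\beta=J+\beta\int\textstyle\sum_i\sigma_i\,dt+\tfrac\beta2\|Ty(1)-r\|_2^2 .$$

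For a sufficiently large constant $\bar\sigma$, the control $\hat u=(0,(\bar\sigma-1)\mathbf 1)$ makes all slacks at least $1$, whichever state is generated by controls in the box.

Assumption F is inherited. In the homogeneous system, row $i$ becomes three rows with slacks $s_i+\sigma_i,\sigma_i,-\sigma_i$ and multipliers satisfying $\eta_i+\eta_i^--\eta_i^+=0$. A determined relaxed system is therefore a determined original system with additional components equal to $0$, $\pm s_i$ or $\pm\eta_i$.

Until Theorem 5, all symbols refer to the relaxed problem. In (2), $\beta$ enters only through $g$.

**Centers.** The barrier weight is determined by a parameter $\mu\in[\epsilon^2/2,\beta]$ and a set $\mathcal P$ of $n$ complex *poles*, with real parts in $[0,1]$ and imaginary parts in $[\epsilon^{100},1]$:

$$w(t)=\mu\sum_{\zeta\in\mathcal P}\frac1{|t-\zeta|},\qquad \ell(t)=\min_{\zeta\in\mathcal P}|t-\zeta| .$$

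Then $\mu/\ell\le w\le\mu n/\ell$ and $|\dot w|\le w/\ell$. On the disc $|t-t_0|\le\ell(t_0)/4$, $w$ is holomorphic with $w(t)/w(t_0)=1+O(|t-t_0|/\ell(t_0))$.

The *center* for $w$ is the positive solution of (2) with

$$y(0)=y_0,\qquad\lambda(1)=\beta T^T(Ty(1)-r),\qquad s_i\eta_i=w .$$

Its gap is $\gamma=\int_0^1[z]=m\int_0^1w\le C\mu nL$. By weak duality its control $u^w$ satisfies $J_\beta(u^w)\le J^*+\gamma$. By (3), any two solutions of (2) with these boundary conditions satisfy

$$\int_0^1[z-z']\ge0 .\tag{4}$$

In particular, the gap is convex on the set of such solutions.

**Lemma 1.** *For $n\le\epsilon^{-1/2}$ the center exists, is unique and analytic on $[0,1]$, and satisfies*

$$\eta_i\le C(w+\beta+\gamma),\qquad\epsilon^7\le s_i\le C,\qquad|\dot s_i|\le\epsilon^{-22}s_i .$$

*For each fixed $l$ we have $|\partial^lz|\le\epsilon^{-C_l}$.*

*Proof.* Let $\mathcal Y$ be the compact convex set of states generated by controls in the box. For $y\in\mathcal Y$, the function $u\mapsto\frac12v^THv+g^Tv+\lambda^TAv-w\sum\log s_i$ has a unique minimizer $U(t,y(t),\lambda)$, and $U$ is analytic. Multiplying its stationarity condition by $\hat u-U$ gives

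$$\textstyle\sum\eta_i\le mw+C(\beta+\|\lambda\|).$$

Hence the adjoint equation with $u=U$ has a solution with $\|\lambda\|\le C(\beta+\gamma)\le C\epsilon^{-4}$. The state generated by this control lies in $\mathcal Y$ and depends continuously on $y$. Schauder's theorem yields a center, and uniqueness follows from (4). The center solves an analytic ODE, and $s_i=w/\eta_i\ge c\epsilon^6$.

Now divide the stationarity condition by $w$ and differentiate. The matrix in front of $\dot u$ is at least $cI$, because of the box rows. The remaining terms are $O(\epsilon^{-14})$, since $|\dot w|/w^2\le1/\mu$. This bounds $\dot s$, and repeated differentiation bounds the higher derivatives. $\square$

**Mesh.** The *elements* are the maximal dyadic intervals $I\subset[0,1]$ with $8|I|\le\ell(t_I)$. They satisfy $17|I|\ge\ell(t_I)$, there are $O(nL)$ of them, and adding poles refines them. An element is *tiny* if $|I|\le\epsilon^{100}$. Each element is divided into $2^{\lceil c_2\log_2L\rceil}$ equal *cells*. On these we use discontinuous piecewise polynomial controls of degree $p=100L$.

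Refinement is driven by the *energy*

$$E(B)=\frac1{|B|}\sum_{i=1}^m\int_Bs_i\int_B\eta_i$$

of an interval $B$. It exceeds the local gap when a constraint changes from active to inactive inside $B$.

Lemma 2 below provides a finite set $\Sigma\subset[0,1]$ containing $0$ and $1$. We put $\rho(t)=\operatorname{dist}(t,\Sigma)$. The initial poles are placed at height and spacing $\max(\frac12L^{-c_1}\rho,\epsilon^{100})$. There are $O(L^{c_1+1})$ of them, and they ensure

$$\ell\le\max(L^{-c_1}\rho,\,2\epsilon^{100}).\tag{5}$$

The exponents $c_1,c_2$ are fixed in Theorems 1 and 5.

**Algorithm 1.**

```
initialize P as above, mu := beta, u := û
repeat:
    corrector: apply damped Newton steps to the discrete barrier
        problem for w (Section 4), starting from u
    mark the elements I that are not tiny and have E(2I) > mu (nL)^3
    if some elements are marked:
        add the pole t_I + i|I| for each marked I
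    else accept the center:
        if mu <= eps^2: return u
        mu := mu/2
```

*Remark 1.* We count real arithmetic operations, comparisons, square roots and evaluations of the data. The set $\Sigma$ and the exponents $c_1,c_2$, which do not depend on $\epsilon$, are regarded as given, as are the Gauss quadrature tables.

## 3 Local monotonicity

Identity (3) involves $y$ and $\lambda$, which cannot be bounded in terms of $z$ uniformly over all scalings. In this section we derive a substitute that involves only $z$.

**Differential relations.**

**Lemma 2.** *There are a finite set $\Sigma\subset[0,1]$ containing $0$ and $1$, and a nonempty family of "input sets" $\mathcal B\subset\{1,\dots,2m\}$, with the following properties.*

1. *For each $\mathcal B$ and $j\notin\mathcal B$ there is a relation $\sum_{k\in\mathcal B\cup\{j\}}p_kz_k=0$ with $p_j\ne0$, whose nonzero coefficients $p_k=c_k(t)\partial^{d_k}+\dots$ are Fuchsian. It holds off $\Sigma$ for all smooth solutions of the homogeneous system and of (2), for every $\beta$.*
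2. *For each $t_0\notin\Sigma$, $\tau>0$ and scaling $\Delta$, some input set is "dominant": in each of its relations, $|c_k(t_0)|\tau^{-d_k}/\Delta_k$ is maximal for $k=j$.*
3. *On an interval disjoint from $\Sigma$, every smooth function vanishing near the left endpoint is the $\mathcal B$-part of a smooth solution of the homogeneous system that vanishes there too.*

*Proof.* The ring $\mathcal D$ is a left and right principal ideal domain with a skew field of fractions $\mathcal F$. The homogeneous system presents a left $\mathcal D$-module. Regard $z_1,\dots,z_{2m}$ as vectors in its extension to $\mathcal F$, and let the input sets be the index sets of bases of their span.

For $j\notin\mathcal B$ write $z_j=\sum_{k\in\mathcal B}r_{jk}z_k$, and let $\mathcal C=\{j\}\cup\{k:r_{jk}\ne0\}$. The $\mathcal D$-relations supported on $\mathcal C$ form a free module of rank one. Let $(p_k)$ generate it.

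For $k\in\mathcal C$, the set $\mathcal B'=(\mathcal B\cup\{j\})\setminus\{k\}$ is an input set, so $z_{\mathcal B'}=0$ gives a determined system. Assumption F provides a relation between $z_k$ and $z_{\mathcal B'}$ with a Fuchsian coefficient at $z_k$. By uniqueness of representations over $\mathcal F$, it is supported on $\mathcal C$. Hence $p_k$ is a right factor of a Fuchsian operator.

For solutions of (2), the relation has a right hand side $F_0+\beta F_1$ with $F_0,F_1$ meromorphic. It is removed by applying at most two Fuchsian factors of the form $\partial-\dot F/F$. This proves 1.

Let the rows of $V$ be the coordinates of the $z_k$ in a fixed basis. The principal symbol is a homomorphism from $\mathcal F\setminus\{0\}$ into an abelian group. So the Dieudonné determinant [5] of $V_{\mathcal B}$ has a well-defined symbol $\gamma_{\mathcal B}(t)\nu^{d_{\mathcal B}}$. By Cramer's rule, the symbol of $r_{jk}=-p_j^{-1}p_k$ is, up to sign, the quotient of the symbols for $\mathcal B'$ and $\mathcal B$. Therefore an input set maximizing

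$$|\gamma_{\mathcal B}(t_0)|\,\tau^{-d_{\mathcal B}}\prod_{k\in\mathcal B}\Delta_k$$

is dominant.

Finally, the homogeneous system has a matrix solution over $\mathcal F$ with $z_{\mathcal B}=I$. Clearing denominators on the right gives a solution $N$ over $\mathcal D$ with $z_{\mathcal B}=qI$. Given $f$, solve $q\tilde f=f$ with zero initial values and take $N\tilde f$. This proves 3, if $\Sigma$ contains $0$, $1$ and the zeros and poles of the finitely many coefficient functions that occur. $\square$

Let $d\ge1$ bound all orders $d_k$, and put $D=4d$. We *freeze* the relations at a point $t_0\notin\Sigma$ by writing $c_k=c_k(t_0)$ and

$$\sum_kc_k\partial^{d_k}z_k=\sum_kc_k\sum_{l\le d_k}\partial^le_{kl},\qquad e_{kl}=a_{kl}z_k .\tag{6}$$

Since the $p_k$ are Fuchsian, the $a_{kl}$ are holomorphic for $|t-t_0|\le c\rho(t_0)$, and there

$$|a_{kl}|\le C\rho(t_0)^{l-d_k},\qquad a_{k,d_k}(t_0)=0 .\tag{7}$$

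If $\tau$ is taken as the unit of time, $c_k$ becomes $c_k\tau^{-d_k}$. The *residuals* of a function $f$ with respect to a scaling $\Delta$ are the functions $\sum_kc_k\partial^{d_k}f_k\big/\max_k|c_k/\Delta_k|$, one for each relation.

**Cutting off.**

**Lemma 3.** *Let $R\ge4$, $0<\delta\le1$ and $\tau\le\delta\rho(t_0)/R$, and take $\tau$ as the unit of time. Let $4\le b-a\le R$, and let $\Delta_a,\Delta_b$ be scalings whose entries differ by factors of at most $CR^8$. Suppose $\|\Delta_af\|_{C^D[a,b]}\le F$, and that the residuals of $f$ with respect to $\Delta_a$ are at most $\delta F$ in $C^D[a,b]$. Then*

$$\int_a^b[\partial^df]\ge-C\|\Delta_af\|_{C^D[a,a+1]}^2-C\|\Delta_bf\|_{C^D[b-1,b]}^2-C\delta R^CF^2 .$$

*Proof.* We may assume that $\delta R^C$ is below a small constant, since otherwise the claim is trivial. Call a function *small* if it is $O(\delta R^CF)$ in scaled variables. It does not matter which of the two scalings is used.

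We first record an approximation property. Let $\mathcal B$ be dominant for one of the scalings. Let $\tilde f=O(R^CF)$ be compactly supported, with small residuals in the relations of $\mathcal B$. Translate it to any position within distance $CR$ of $t_0$. Lemma 2 gives an exact homogeneous solution $z$ with $z_{\mathcal B}=\tilde f_{\mathcal B}$. By (7) and dominance, $z_j-\tilde f_j$ solves an equation with operator $\partial^{d_j}+O(\delta)$, small right hand side and zero initial values. Hence $z-\tilde f$ is small on an interval of length $CR$. The same holds for derivatives up to order $d$, if the hypotheses do.

For a dominant $\mathcal B$ define an operator $M$ by

$$(Mf)_k=\partial^df_k\quad(k\in\mathcal B),\qquad (Mf)_j=-\sum_{k\in\mathcal B}\frac{c_k}{c_j}\,\partial^{d-d_j+d_k}f_k\quad(j\notin\mathcal B).$$

Its scaled coefficients are at most $1$, and $\partial^df-Mf$ is small. Let $M_a,M_b$ be these operators for $\Delta_a,\Delta_b$. Let $\chi\in C_c^\infty(a,b)$ equal $1$ near $[a+1,b-1]$.

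The functions $M_a(\chi f)$ and $M_b(\chi f)$ have residual zero in the relations of their own input sets. By the approximation property they are close in $C^d$ to exact solutions. So they have small residuals in *all* relations. The same is then true of the function $\tilde f$ defined by

$$\tilde f=M_a(\chi f)+\chi\,(\partial^df-M_af)$$

on the left half of $[a,b]$, and by the same formula with $M_b$ on the right half. We have $\tilde f=\partial^df$ on $[a+1,b-1]$. On the two end pieces, $[\tilde f]$ and $[\partial^df]$ are bounded by the boundary terms in the claim.

It remains to show $\int[\tilde f]\ge-C\delta R^CF^2$. Place $n_y+1$ disjoint translates of $\tilde f$ next to $t_0$, and approximate each by an exact solution starting from zero. Some linear combination of these solutions, with coefficient vector of unit length, has $y=0$ at the right end. By (3) it satisfies $\int[z]\ge0$. The translates are disjoint, so $\int[z]=\int[\tilde f]+O(\delta R^CF^2)$. $\square$

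Fix $\theta\in C_c^\infty(-\frac12,\frac12)$ with $\int\theta=0$. Put $\psi=\partial^d\theta$ and $\Psi=\psi*\psi(-\cdot)$, normalized by $\int_0^\infty\hat\Psi(\nu)\,d\nu/\nu=1$. The function $\phi$ with $\hat\phi(\nu)=\int_{|\nu|}^\infty\hat\Psi(x)\,dx/x$ lies in $C_c^\infty(-1,1)$, has integral $1$, and satisfies

$$\int_{\tau_1}^{\tau_0}\Psi_\tau\,\frac{d\tau}\tau=\phi_{\tau_1}-\phi_{\tau_0}.$$

Let $\kappa(t)=\frac32(1+|t|)^{-4}$. Below, $\varphi$ denotes a Lipschitz cutoff function with values in $[0,1]$. For any function $\xi$,

$$\int\varphi\,[\psi_\tau*\xi]=\iint K_\tau(t,t')\langle\xi(t),\xi(t')\rangle,\qquad K_\tau=\varphi(t)\Psi_\tau(t-t')+O(\operatorname{Lip}\varphi),\tag{8}$$

where $K_\tau$ vanishes for $|t-t'|>\tau$.

**Corollary 1.** *Let $R\tau\le\delta\rho(t_0)$, and let $U$ be the $R\tau$-neighborhood of $\operatorname{supp}\varphi$. Suppose $Z^\tau>0$ satisfies $Z^\tau(t)\le(1+|t-t'|/\tau)^8Z^\tau(t')$. Suppose also that on $U$, for $l\le D$ and all relations, $f=\theta_\tau*\xi$ satisfies*

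$$\tau^l|\partial^lf|\le CZ^\tau,\qquad\tau^l\Big|\partial^l\sum_kc_k\partial^{d_k}f_k\Big|\le C\delta\sum_k|c_k|\tau^{-d_k}Z_k^\tau .$$

*Then*

$$\int\varphi\,[\psi_\tau*\xi]\ge-C\big(R^{-1}+\delta R^C+R\tau\operatorname{Lip}\varphi\big)\int_U[Z^\tau].$$

*Proof.* Let $\tau=1$. Choose $\Delta_a$ so that the two halves of $\Delta_aZ^\tau(a)$ coincide. Then $\|\Delta_aZ^\tau(a)\|_2^2=2[Z^\tau(a)]$. Apply Lemma 3 on $[a,a+R]$, multiply by $\varphi(a)/R$, and integrate over $a$. The resulting weight differs from $\varphi$ by at most $R\operatorname{Lip}\varphi$. $\square$

**Approximate solutions.** Let $h\le\delta\rho(t_0)$. A function $\xi$ on an interval of length at most $h$ is an *approximate solution at scale $h$ with majorant $Z>0$* if $|\xi|\le Z$ and $\xi$ satisfies every frozen relation (6), in the sense of distributions, with some functions

$$|e_{kl}|\le C\delta h^{l-d_k}Z_k .$$

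By (7), a positive solution of (2) within distance $\delta\rho(t_0)$ of $t_0$ is an approximate solution with itself as majorant. The notion is invariant under translation and is preserved under linear combinations. Extending $Z=(Z_s,Z_\eta)$ by zero, put

$$X(Z)=\sup_x\int Z_s(t+x)^TZ_\eta(t)\,dt .$$

Integration over $x$ shows $E(B)\le2X(1_Bz)$.

**Theorem 1.** *There is $c_1$ such that the following holds for $\delta=L^{-c_1}$ and every fixed $K$. Let $\xi$ be an approximate solution at scale $h\ge\epsilon^K$ with majorant $Z$, whose supremum and total variation are at most $\epsilon^{-K}$. Let $\operatorname{Lip}\varphi\le L^2/h$, and let $\operatorname{supp}\varphi$ have distance at least $h/L^2$ from the boundary. Then, with $\tau_0=L^{-5}h$,*

$$\int\varphi\,[\xi]\ \ge\ \int\varphi\,\langle\xi,\phi_{\tau_0}*\xi\rangle-\frac CL\,X(Z)-\epsilon^K .$$

*Proof.* For $\tau\le\tau_0$, Corollary 1 applies with $R=L^2$ and $Z^\tau=\kappa_\tau*Z$, and $\int[Z^\tau]\le X(Z)$. Choose $c_1$ so that $\delta R^C\le L^{-2}$. Together with (8) this gives

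$$\int\varphi\,\langle\xi,\Psi_\tau*\xi\rangle\ge-C\big(L^{-2}+L^4\tau/h\big)X(Z).$$

Integrate against $d\tau/\tau$ from $\tau_1=\epsilon^{4K}$ to $\tau_0$. Replacing $\phi_{\tau_1}*\xi$ by $\xi$ costs at most $C\tau_1\epsilon^{-2K}$. $\square$

Call a solution of (2) *tame* if $\epsilon^K\le z\le\epsilon^{-K}$ and its derivatives up to order $d$ are bounded by $\epsilon^{-K}$. By Lemma 1, centers and their averages are tame for some fixed $K$. We write $\gamma=\int_0^1[z]$ for any tame solution.

**Lemma 4.** *Let $z$ be tame, $\epsilon^K\le|B|\le L^{-c_1}\rho(t_B)$, and $B'\subset\frac12B$. Then $E(B')\le C\gamma+CL^5E(B)$.*

*Proof.* Let $\frac12B=B_0\subset\dots\subset B_L=B$ be equally spaced concentric intervals, and put $X_i=X(1_{B_i}z)$. Apply Theorem 1 to $\xi=z(\cdot+x)-z$ on $B_{i+1}\cap(B_{i+1}-x)$. Use the majorant $z(\cdot+x)+z$, and take $\varphi=1$ on $B_i\cap(B_i-x)$. We have

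$$[\xi](t)\le[z](t+x)+[z](t)-s(t+x)^T\eta(t).$$

In the scaling that equalizes $\int_Bs_i$ and $\int_B\eta_i$, we have $\|z\|_{L_1(B)}^2\le C|B|E(B)$. So the term containing $\phi_{\tau_0}$ is $O(L^5E(B))$, and

$$X_i\le C\gamma+CL^5E(B)+CX_{i+1}/L .$$

Iterate, and use $(C/L)^LX_L\le\gamma$ and $E(B')\le2X_0$. $\square$

## 4 Inexact Newton Corrector

We first show that a center is smooth on every element of moderate energy. The discrete barrier problem then reproduces it to high accuracy.

**Regularity of centers.** Let $B$ be an interval with $|B|\le\delta\ell(t_B)$ and $\ell(t_B)\le\rho(t_B)$, where now $\delta$ is a small constant. Rescale $B$ to $(-1,1)$ and replace $z$ by $z/\sqrt w$. Then $s_i\eta_i=1$, and (6) holds with functions $a_{kl}$ that are holomorphic and bounded by $C\delta$ for $|t|\le2$. The next two lemmas refer to this normalization.

**Lemma 5.** *If $\delta$ is sufficiently small and $E((-1,1))\le\Lambda$ with $\Lambda\ge1$, then*

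$$|\log z_k(t)-\log z_k(t')|\le C\Lambda^{1/2}|t-t'|^{1/4}\qquad\text{on }(-\tfrac12,\tfrac12).$$

*Proof.* Put $e(t,t')=-[z(t)-z(t')]$. Then

$$e\ge\sum_i|\log s_i(t)-\log s_i(t')|^2,\qquad\langle z(t),z(t')\rangle=m+e/2,\qquad\iint e\le C\Lambda .$$

Define

$$Y(r)=\iint_{(-r,r)^2}e(t,t')\,|t-t'|^{-5/2}<\infty .$$

Let $\frac12\le r<r'\le1$, $\varsigma=r'-r$ and $\tau_0=\varsigma/R^2$, with a large constant $R$. Let $\varphi=1$ on $(-r,r)$, with support within distance $\varsigma/3$ of this interval and $\operatorname{Lip}\varphi\le C/\varsigma$. For $\tau\le\tau_0$ set, with integrals over $(-r',r')$,

$$Z^\tau(x)=\iint\kappa_\tau(x-t)\kappa_\tau(x-t')\,|z(t)-z(t')|\;+\;\tau\int\kappa_\tau(x-t)z(t).$$

The hypotheses of Corollary 1 hold for $\xi=z$. Indeed, $\theta$ annihilates constants, the coefficients $a_{k,d_k}$ vary by $O(\delta\tau)$ on the support of $\theta_\tau$, and the lower order terms in (6) gain a factor $\tau$.

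To estimate $[Z^\tau]$, consider one pair $s\eta=1$ and any probability measure. Scale so that $\mathbb Es=\mathbb E\eta=\bar m\ge1$. Since $s-1=(\sqrt s-\sqrt\eta)\sqrt s$, we get

$$(\mathbb E|s-1|)^2\le2\bar m(\bar m-1),$$

and likewise for $\eta$. The contribution of this pair to the double average of $e$ is $2(\bar m^2-1)$. Consequently

$$[Z^\tau](x)\le C\iint\kappa_\tau(x-t)\kappa_\tau(x-t')\,e(t,t')+C\tau^2 .$$

Since $\kappa*\kappa\le C\kappa$, it follows that $\int_0^{\tau_0}\tau^{-5/2}\int_U[Z^\tau]\,d\tau\le C(Y(r')+1)$.

For $x\ne0$ we have $\int_0^\infty\tau^{-5/2}\Psi_\tau(x)\,d\tau=-c|x|^{-5/2}$ with $c>0$, because the corresponding Fourier multiplier is a positive multiple of $|\nu|^{3/2}$. The part $\tau>\tau_0$ of this integral is $O(\tau_0^{-5/2})$. The constant $m$ drops out of (8), so

$$\int_0^{\tau_0}\tau^{-5/2}\int\varphi\,[\psi_\tau*z]\,d\tau\le-cY(r)+C\tau_0^{-5/2}\Lambda+CR^{-2}Y(r').$$

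Compare this with Corollary 1, choosing first $R$ large and then $\delta$ small. The result is

$$Y(r)\le\tfrac12Y(r')+C\varsigma^{-5/2}\Lambda .$$

The standard iteration lemma [8, Lemma 6.1] gives $Y(\frac12)\le C\Lambda$. The embedding $H^{3/4}\subset C^{1/4}$ completes the proof. $\square$

**Lemma 6.** *If $\delta$ is sufficiently small and $|z-\mathbf 1|\le\delta$ on $(-1,1)$, then $|\partial^jz|\le C^j\,j!^2$ on $(-\frac12,\frac12)$ for all $j\ge1$.*

*Proof.* Let $\Omega$ be the least constant such that

$$|\partial^jz(t)|\le N_j(t):=\delta\,j!^2\big(\Omega/(1-|t|)\big)^j\qquad\text{for all } j\ge1,\ |t|<1 .$$

As $z$ is analytic on $[-1,1]$, $\Omega$ is finite. If it is positive, equality is attained in some component at some $(j,t_1)$. Fix a large $R$, suppose $\Omega\ge CR$, and put

$$\tau=\frac{1-|t_1|}{j^2\Omega},\qquad f(x)=\frac{\partial^jz(t_1+\tau x)}{N_j(t_1)} .$$

Then $\|f(0)\|_\infty=1$. On $[-R,R]$, a primitive of $f$ and each derivative of fixed order are bounded independently of $j$, $R$ and $\Omega$.

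Apply the Leibniz rule to $s_i\eta_i=1$ and use $\sum_{0<i<j}\binom ji^{-1}\le C$. This gives $f_s+f_\eta=O(\delta)$. Apply it to (6) and use $|\partial^ia_{kl}|\le C\delta\,i!$. This shows that the residuals of $f$ are $O(\delta')$, where $\delta'=\delta+1/\Omega$. Both estimates also hold for derivatives of any fixed order. In particular,

$$[\partial^lf]\le-\tfrac12\|\partial^lf\|_2^2+C_l\delta^2 .$$

Suppose that $\delta'$ is sufficiently small in terms of $R$. Lemma 3 with $\Delta_a=\Delta_b=I$ then gives $\int_{-R}^R\|\partial^df\|_2^2\le C$. So each of $(-R,-R/2)$ and $(R/2,R)$ contains a unit interval on which this integral is $O(1/R)$. By interpolation, $\|\partial^df\|_{C^D}\le CR^{-1/4}$ there. Apply Lemma 3 to $\partial^df$ with these two intervals as end pieces:

$$\int_{-R/2}^{R/2}\|\partial^{2d}f\|_2^2\le CR^{-1/2}.$$

Hence the Taylor polynomial of degree $2d$ at $0$ of the primitive of $f$ is bounded by $C$ on $|x|\le R'=R^{1/(8d+4)}$. This forces $\|f(0)\|_\infty\le C/R'$, a contradiction for large $R$. Thus $\Omega\le C$. $\square$

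A family of cells *resolves* a center if, on each cell, every component of $z$ is approximated by a polynomial of degree $p$ with relative error at most $\epsilon^{75}$.

**Theorem 2.** *Let $I$ be an element that is tiny or satisfies $E(2I)\le\Lambda\mu$, with $\Lambda\ge1$. Then $\sup_Iz_k\le C\Lambda^5\inf_Iz_k$ for all $k$, and cells of length at most $c|I|/(\Lambda^2p)$ resolve the center on $I$.*

*Proof.* On a tiny element, $s$ has relative variation at most $\epsilon^{78}$ by Lemma 1. Moreover $\eta=w/s$, and $w$ is holomorphic. This gives both claims.

Otherwise $\ell(t_I)\le L^{-c_1}\rho(t_I)$ by (5), and $w\ge c\mu/|I|$ on $2I$. Apply Lemma 5 on boundedly many subintervals of $2I$. It shows that $\log z_k$ varies by at most a prescribed small constant on subintervals of $\frac32I$ of length $c|I|/\Lambda^2$.

Hence $\sup_Iz_k$ is at most $C\Lambda^2$ times the mean of $z_k$ on $2I$. So $\sup_Is_i\sup_I\eta_i\le C\Lambda^5\inf_Iw$, which is the first claim.

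On the same subintervals Lemma 6 applies after a scaling. Its bounds persist under multiplication by $\sqrt w$. Taylor expansion on cells shorter by a further factor $Cp$ has relative error at most $2^{-p}$. $\square$

**Discrete barrier problem.** For a discrete control, compute an approximate state cell by cell, using $p$ Picard iterations with the data replaced by Chebyshev interpolants of degree $p$. This defines an affine map into piecewise polynomials of degree $O(p^2)$, with error $O(2^{-p})$.

Using this state and the Gauss rule with $p^3$ nodes $t_q$ and weights $\omega_q$ on each cell, define

$$\Phi_w(u)=J_{\beta}^{\mathrm{quad}}(u)-\sum_q\omega_qw(t_q)\sum_i\log s_i(t_q).$$

The number $\bar\mu=\min_q\omega_qw(t_q)$ is at least $\mu/\Pi$, and $\Phi_w/\bar\mu$ is standard self-concordant. The corrector applies damped Newton steps to this function until the Newton decrement is at most $\epsilon^{59}$. Energies are evaluated by the same quadrature, with $\eta=w/s$.

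We use the following facts from [13]. A damped step decreases a standard self-concordant function by an absolute constant while the decrement exceeds $\frac14$, and convergence is quadratic afterwards. At a point with decrement $\vartheta\le\frac14$, the minimizer is within $2\vartheta$ in the local norm, and the minimum is within $\vartheta^2$.

**Theorem 3.** *Let $n\le\Pi$, and let the cells resolve the center for $w$. Suppose the corrector starts either at $\hat u$ with $\mu=\beta$, or within $\epsilon^{58}$ of a resolved center for a weight $w^-\le2w$. Then it stops after $\Pi$ operations with $\|u-u^w\|_\infty\le\epsilon^{58}$, and the computed energies have relative error at most $\epsilon$.*

*Proof.* Let $u$ be discrete with $\|u-u^w\|_\infty\le\varsigma$, where $\epsilon^{75}\le\varsigma\le\epsilon^{50}$. Its slacks have relative error at most $C\epsilon^{-7}\varsigma$. The derivative of the exact barrier functional vanishes at $u^w$. In this derivative, and in $\Phi_w'(u)$, replace $\eta$, the states and the data by their polynomial approximations. The quadrature is then exact. Since $\int\eta_i\le C\epsilon^{-4}$, we obtain

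$$|\Phi_w'(u)\,\delta u|\le\epsilon^{-12}\varsigma\,\|\delta u\|_\infty .\tag{9}$$

Because of the box rows, the local norm of $\delta u$ is at least $c\max_q\|\delta u(t_q)\|\ge\|\delta u\|_\infty/\Pi$.

The box slacks provide a discrete $\tilde u$ within $C\epsilon^{75}$ of $u^w$. By (9), its decrement is at most $\epsilon^{59}$. Thus $\tilde u$ and the result of the corrector are both within $\Pi\epsilon^{59}$ of the discrete minimizer. This proves the accuracy statements.

For the first start, $\Phi_w(\hat u)-\Phi_w(\tilde u)\le C\beta nL\le\Pi\mu$. For a start at $u^-$, convexity and (9) for $w^-$ give $\Phi_{w^-}(u^-)\le\Phi_{w^-}(\tilde u)+C\epsilon^{46}$. At both points $|\log s_i|\le CL$, so $\Phi_w$ and $\Phi_{w^-}$ differ there by at most $\Pi\mu$.

In either case the initial excess of $\Phi_w/\bar\mu$ is at most $\Pi$. Hence $\Pi$ Newton steps suffice, each in dimension $\Pi$. $\square$

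## 5 Adaptive Continuation

It remains to bound the number of poles. We show that a tame solution has few disjoint intervals whose energy is large compared with its gap.

**Nearly closed pieces.**

**Lemma 7.** *Fix $N\ge2$ and $K$. Let $x_1,\dots,x_M\in\mathbb R^N$ have norm at most $\epsilon^{-K}$, let the pairs $i<j$ be colored with $\chi$ colors, and let $0<\vartheta<1$. If $M\ge C(\chi L/\vartheta)^N$, there is a nonempty family of pairs $(i_a,j_a)$ of one color such that*

$$x_{j_a}=x_{i_a}+\sum_bc_{ab}x_{i_b}+r_a,\qquad\sum_b|c_{ab}|\le\vartheta,\qquad\|r_a\|\le\epsilon^K .$$

*Proof.* By [3], any $M$ points in $\mathbb R^N$ have a spanning path such that each half-space separates the endpoints of at most $\sigma=CM^{1-1/N}$ edges. Let $\mathcal A_0$ be the largest color class of its edges.

Given $\mathcal A_l$, let $\mathcal K_l$ be the symmetric convex hull of the endpoints of its edges and the ball of radius $\epsilon^K$. Let a linear functional be bounded by $1$ on $\mathcal K_l$. Integrating over its level sets shows that its absolute increments along the edges sum to at most $2\sigma$. By an Auerbach basis, the lengths of the edges in the norm of $\mathcal K_l$ sum to at most $2N\sigma$.

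Obtain $\mathcal A_{l+1}$ by deleting the edges longer than $\vartheta/(4N)$ in this norm. At most $8N^2\sigma/\vartheta$ edges are deleted.

For some $l\le CL$ we have $\operatorname{vol}\mathcal K_{l+1}\ge\frac12\operatorname{vol}\mathcal K_l$, and by the choice of $M$, $\mathcal A_{l+1}$ is not empty. Consider a point of $\mathcal K_{l+1}$-norm $r$. The double cone it spans with a suitable central section of $\mathcal K_{l+1}$ has volume at least $(r/N)\operatorname{vol}\mathcal K_{l+1}$. Hence $\mathcal K_l\subset2N\mathcal K_{l+1}$, and the edges of $\mathcal A_{l+1}$ lie in $\frac\vartheta2\mathcal K_{l+1}$.

Let $\mathcal K'$ be the hull formed with the initial endpoints only. Then $\mathcal K_{l+1}\subset\mathcal K'+\frac12\mathcal K_{l+1}$, so $\mathcal K_{l+1}\subset2\mathcal K'$. The edges of $\mathcal A_{l+1}$ therefore lie in $\vartheta\mathcal K'$. $\square$

**Theorem 4.** *There is a constant $C_1$ such that a tame solution has at most $\Pi$ non-overlapping intervals $B$ with $E(B)\ge C_1\gamma$.*

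*Proof.* We have $\gamma\ge\epsilon^{2K}$, so every such interval has length at least $c\epsilon^{4K}$. Boundedly many of them meet $\{\rho<\epsilon^{4K}\}$. Divide the rest of $[0,1]$ into $\Pi$ pieces of length at most $L^{-c_1-7}\rho$. It suffices to count the intervals inside one piece. Freeze the relations at its midpoint.

*Selection.* Let $t_1<\dots<t_M$ be the left endpoints of the intervals. Let $x(t)$ collect the derivatives up to order $d$ of $z$ and of all functions $e_{kl}$ in (6). The dimension of $x$ is fixed, and its norm is at most $\epsilon^{-C}$.

Color a pair $t_i<t_j$ by the integer parts of the binary logarithms of $t_j-t_i$ and of the $2m$ integrals $\int_{t_i}^{t_j}z_k$. There are $O(L^{2m+1})$ colors. Put $Q=L^6$ and $\vartheta=L^{-13}$.

If $M$ exceeds a suitable power of $L$, Lemma 7 gives intervals $I_a=[t_a,t_a']$ with lengths $h_a\in[h,2h]$ and with comparable integrals of each $z_k$, such that

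$$x(t_a')=x(t_a)+\sum_bc_{ab}x(t_b)+O(\epsilon^{6K}),\qquad\sum_b|c_{ab}|\le\vartheta .\tag{10}$$

Let $z_a=(s_a,\eta_a)$ be the restriction of $z$ to $I_a$, shifted to start at $0$ and extended by zero. Put

$$X_{ab}=\sup_x\int s_a(t+x)^T\eta_b(t)\,dt,\qquad X=\max_{a,b}X_{ab},\qquad X_0=\max_aX_{aa}.$$

Each $I_a$ contains one of the given intervals, so $X_0\ge C_1\gamma/2$. We shall prove $X_0\le C\gamma$ with $C$ independent of $C_1$. Since $E(I_a)\le2X_0$ and the integrals are comparable, a single scaling achieves

$$\|z_a\|_{L_1}^2\le ChX_0\quad\text{for all }a.\tag{11}$$

*Repetition.* Define $\hat z_a$ on $t\ge0$ recursively by

$$\hat z_a(t)=z_a(t)+\Big(\hat z_a+\sum_bc_{ab}\hat z_b\Big)(t-h_a),$$

with all functions zero for negative arguments. Extend the $e_{kl}$ in the same way. On $[0,(Q+2)h]$ we have $\hat z_a=P_a+W_a$. Here $P_a$ is the periodic extension of $z_a$. The term $W_a$ is a combination of shifts of the $z_b$, whose coefficients have absolute sum at most $CQ^2\vartheta=C/L$. Let $W_a^+$ be the same combination with absolute coefficients.

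The frozen relations hold between the junctions. At the junctions they acquire derivatives of Dirac measures, whose coefficients have total size $O(Q\epsilon^{6K})$ by (10). These are $d_k$-th derivatives of functions of the same size, so they can be absorbed into $e_{k,d_k}$. For $0\le x\le2h$ it follows that

$$\xi=\hat z_a(\cdot+x)-\hat z_b$$

is an approximate solution at the scales $10h$ and $Qh$, with majorant

$$Z=(P_a+W_a^+)(\cdot+x)+P_b+W_b^++\epsilon^{5K}.$$

In $[\xi]$ and $X(Z)$, each shifted piece overlaps boundedly many periods. The terms containing $W_a$ or $W_b$ therefore contribute at most $CQ^2\vartheta X$. The constant in $Z$ contributes at most $\gamma$.

*A short window.* Apply Theorem 1 on $[0,10h]$, with $\varphi=1$ on $[h,4h]$. Here $X(Z)\le C(X+\gamma)$, and the term containing $\phi_{\tau_0}$ is $O(L^5X_0)$ by (11). A suitable $x$ realizes any given offset between the second period of $P_b$ and a period of $P_a$. Hence

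$$X_{ab}\le C\gamma+CL^5X_0+CX/L .$$

Taking the maximum gives

$$X\le C\gamma+CL^5X_0 .\tag{12}$$

*A long window.* Now let $a=b$, and apply Theorem 1 on $[0,Qh]$ with $\varphi=1$ on the middle half. The same offset occurs in at least $cQ$ periods. So, for suitable $x$,

$$\int\varphi\,[\xi]\le-cQX_{aa}+CQ\gamma+CQ^2\vartheta X,\qquad X(Z)\le CQX_0+CQ^2\vartheta X+\gamma .$$

The periodic part of $\xi$ has mean zero. By (11), the primitive of $\xi$ is therefore $O((hX_0)^{1/2})$, while $\|\xi\|_{L_1}=O(Q(hX_0)^{1/2})$. Since $\tau_0=Lh$, the term containing $\phi_{\tau_0}$ is $O(QX_0/L)$. Dividing by $Q$ and using (12), we obtain

$$X_0\le C\gamma+CX_0/L+CL^{-7}X\le C\gamma+CX_0/L .$$

Thus $X_0\le C\gamma$, a contradiction if $C_1$ is large. $\square$

**Total work.**

**Theorem 5.** *Let problem (1) be feasible, with analytic data, $H\succeq0$ and box constraints on the control, and let Assumption F hold. There are $c_1,c_2,C$ and $\epsilon_0$, depending on the problem, such that for $\epsilon\le\epsilon_0$ Algorithm 1 terminates after at most $L^C$ operations in the sense of Remark 1.*

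*The piecewise polynomial control $u$ it returns, with the $\sigma_i$ discarded, and the exact state $y$ of $u$ satisfy*

$$|u|\le1,\qquad J(u)\le J^*+\epsilon,\qquad\|\min(Gv+b_1,0)\|_{L_1}+\|Ty(1)-r\|\le\epsilon .$$

*Proof.* We show by induction over the corrector calls that $n\le L^{C_2}$, with $C_2$ independent of $c_2$, and that every center is resolved.

*Number of poles.* Group the calls made so far by the value of $\mu$ and by the dyadic range $n_0\le n<2n_0$. There are $O(L^2)$ groups. Each group has at most $n_0$ calls, because a call is followed by another with the same $\mu$ only if a pole is added.

Let $\bar z$ be the average of the exact centers of one group. It is tame, and by (4) its gap is at most $C\mu n_0L$. If $I$ was marked in this group, positivity and Theorem 3 show that the energy of $\bar z$ on $2I$ is at least

$$\tfrac12\,n_0^{-2}\mu(n_0L)^3=\tfrac12\,\mu n_0L^3 .$$

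This exceeds $C_1$ times the gap of $\bar z$.

An element is marked at most once, since it is then subdivided. The marked intervals $2I$ split into $O(L)$ non-overlapping families, according to level and parity. Theorem 4 bounds the size of each family by a power of $L$ that does not depend on $c_2$ or $n_0$. Adding the initial poles gives $n\le L^{C_2}$.

*Resolution.* At the first call $\mu=\beta$, and Lemma 1 gives $\eta_i\le CnL\,w$ and $s_i\le C$. Hence $E(2I)\le C\mu n^2L$, and the first center is accepted.

At a later call let $z$ be the new center. Let $z^0$ be the last accepted center, with parameter $2\mu$, gap $\gamma^0$ and distance function $\ell^0\ge\ell$. All elements of $z^0$ are tiny or have energy at most $4\mu(nL)^3$. By Theorem 2, its components vary by at most a factor $\Pi$ on each of them.

Let $I$ be a new element that is not tiny, and let $B$ be the concentric interval of length $\ell^0(t_I)/2$. It meets boundedly many old elements, so

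$$|B|\,\inf_Bs_i^0\,\inf_B\eta_i^0\ge\mu/\Pi .$$

By (4), $\int(s^T\eta^0+s^{0T}\eta)\le\gamma+\gamma^0\le\Pi\mu$. Together these bounds give $E(B)\le\Pi\mu$ for $z$. By (5), Lemma 4 applies to $2I\subset\frac12B$ and yields $E(2I)\le\Pi\mu$.

The exponent in this bound depends neither on $c_2$ nor on the number of calls. By Theorem 2 we can therefore fix $c_2$ so that every center is resolved. The cells are nested, so the previous center remains resolved, and Theorem 3 applies. This closes the induction.

*Conclusion.* There are at most $L^{C_2}+O(L)$ calls, each costing $\Pi$ operations. At termination $\gamma\le\Pi\epsilon^2$, so $J_\beta(u)\le J^*+\epsilon$. The box slacks are positive by Lemma 1 and Theorem 3. As $J$ is bounded on the box, we get $\int\sum\sigma_i\le C\epsilon^3$ and $\|Ty(1)-r\|\le C\epsilon^{3/2}$. The violation of row $i$ is at most $\sigma_i$. $\square$

**Corollary 2.** *Assume in addition that there is no terminal condition, and that some control in the box keeps all other rows of $s$ uniformly positive. Then $|J(u)-J^*|\le\epsilon$. If moreover $J$ is strongly convex on $L_2$, the optimal control $u^*$ satisfies $\|u-u^*\|_{L_2}\le C\epsilon^{1/2}$.*

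*Proof.* Let $\varsigma(t)$ be the least maximal constraint violation attainable at $(t,y(t))$ by a control value in the box. This function is Lipschitz and $\int\varsigma\le C\epsilon^3$. Hence $\varsigma\le C\epsilon^{3/2}$.

The set where $\max_i\sigma_i>\epsilon^{3/2}$ has measure $O(\epsilon^{3/2})$. On it, replace $u$ by a measurable choice of such values. The state changes by $O(\epsilon^{3/2})$, and the violation becomes $O(\epsilon^{3/2})$ uniformly. A convex combination with the strictly feasible control then gives a feasible control within $O(\epsilon^{3/2})$ of $u$ in $L_1$. Both claims follow. $\square$

**Irregular singular points.** Without Assumption F, the conclusion of Theorem 5 fails for every method that returns piecewise polynomial controls.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$ and put $x=1-t$. Consider

$$\text{minimize }\int_0^1|x^2u-(\mathrm i-2x)y|^2\,dt\quad\text{subject to}\quad\dot y=u,\quad y(0)=\tfrac14e^{\mathrm i},\quad|u_1|,|u_2|\le1 .$$

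The trajectory $y^*=\frac14x^2e^{\mathrm i/x}$ is feasible and has cost $0$. It solves the determined system $\eta=0$, which therefore has an irregular singular point at $t=1$.

Let $J(u)\le\epsilon$, and let $f$ be the expression under the square. The error $e=y-y^*$ satisfies $x^2\dot e=(\mathrm i-2x)e+f$. Hence $\frac d{dt}|e|\le|f|/x^2$, and $|e|\le\epsilon^{1/2}x^{-2}$.

For $x\ge2\epsilon^{1/8}$ this is less than $|y^*|$. So $\operatorname{Re}y$, and with it $\operatorname{Re}u$, changes sign at least $c\epsilon^{-1/8}$ times. A piecewise polynomial has at most as many sign changes as coefficients. Every $\epsilon$-optimal piecewise polynomial control therefore has at least $c\epsilon^{-1/8}$ coefficients.

## Conclusion

For a fixed feasible convex linear-quadratic problem with bounded controls and analytic time dependent coefficients satisfying Assumption F, a weighted interior point method reaches accuracy $\epsilon$ with work polynomial in $\log(1/\epsilon)$. Constraint violation is measured in $L_1$. State constraints, singular arcs and chattering do not affect this conclusion, whereas a single irregular singular point can force algebraic complexity.

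The exponent given by the proof is large and depends on the problem, so the result does not predict practical running times. It also does not show that each Newton step reduces the gap by a constant factor, as [20] does for pure control constraints. Whether this stronger property can be achieved with state constraints is left open.
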